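# Limits of Multi-Step Preview under Time-Varying State Constraints: An Application to Vehicles among Slow Obstacles in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Safe reinforcement learning with multi-step policy evaluation handles time-varying constraints by looking $L$ steps ahead. This paper determines how much safety such a preview can provide. A velocity-controlled vehicle of speed at most one chooses its starting point and must stay in a ball of radius $R$ in $\mathbb R^n$, $n\ge3$. It must avoid unit balls that move adversarially with speed at most $\sigma$. Fix $n$, and fix $\sigma$ below an absolute constant. For large $R$ and $1\le L\le R$, we prove that the largest number of obstacles that can be avoided forever is, up to constant factors,
$$R\,L^{n-2}\,\big(\ln(2+R/L)\big)^{\Theta(1/\sigma^2)}.$$
Thus, with a bounded preview, a nearly linear number of arbitrarily slow obstacles defeats every policy in every fixed dimension, although order $R^{n-1}$ obstacles are needed to eliminate all safe trajectories. The impossibility result holds for any vehicle dynamics with bounded speed. As an application, $N(\ln N)^{\Theta(V^2)}$ cops are necessary and sufficient to catch a robber of sufficiently large fixed speed $V$ on a large grid of side $N$, in each fixed dimension $n\ge3$.

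**Index Terms**—Time-varying constraints, multi-step policy evaluation, preview, moving obstacles, lower bounds, pursuit–evasion.

## I. Introduction

Safe reinforcement learning (RL) aims to improve a control policy without violating state constraints. When the constraints move, the policy needs information about their future. Zhang et al. [1] combine a barrier-force policy with a policy evaluation that reads the next $L$ constraint sets, and their main application is the avoidance of moving obstacles. Their guarantees assume that a safe stabilizing policy exists [1, Assumption 4]. How far can safety be guaranteed from an $L$-step preview alone? The answer limits every improvement of the barrier, the critic or the learning rule that uses the same information.

Earlier work on this question falls into three groups.

(i) In differential games, Chernous'ko [2] showed that a faster evader can escape any finite number of point pursuers. Abrahamsen et al. [3] treat countably many. These results establish evasion but do not identify the optimal clearance.

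(ii) When all pursuer trajectories are known in advance, isoperimetric arguments show that order $N^{n-1}$ pursuers are needed on an $n$-dimensional grid of side $N$ [4], [5]. This is the case of unlimited preview.

(iii) The closest work concerns catching a fast robber on a grid [6], where there is no preview. In the plane, Balister et al. [7] proved that $\exp(\Omega(\ln N/\ln\ln N))$ cops are needed at large speed. For speed two, Gillott [8] proved the planar bounds $\Omega(N^{0.03})$ and $O(N^{0.999})$. In dimension $n$, with speed two and diagonal moves, he showed that $O(N^{n/2})$ cops block a tunnel of width $N$, and that capture at a prescribed time $T$ takes $\Theta(T^{n/2})$ cops. These exponents grow with the dimension. To our knowledge, the exponent for capture was not known for $n\ge3$, and neither was the dependence on a finite preview.

This paper makes three contributions.

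(i) We construct slow obstacles that defeat every $L$-step preview policy. For bounded $L$, their number is $R$ times a power of $\ln R$, in every fixed dimension.

(ii) For $n\ge3$, small $\sigma$ and velocity control, we construct a safe policy that matches the powers of $R$ and $L$. It also matches the order $1/\sigma^2$ of the logarithmic exponent.

(iii) Under the same conditions, we deduce the shortest sufficient preview and the best clearance. We also determine the cop number for a sufficiently fast robber. Each result has the same precision as the main one.

Several ingredients have precedents. The near-straightness of a Lipschitz curve at most scales underlies the work of Jones [9], and a related fact underlies selective prediction [10], [11]. Gillott [8] assigns pursuers to target times, and Erde [12] averages over target times to find one at which a robber is predictable. Multiscale detours triggered by pursuer counts appear in [7], [8]. Perturbing a curve at second-order cost in length goes back to Nash [13]. The main new steps here are a short list of predictions that slow obstacles can physically follow, and a detour rule that loses no factor per scale and gains a power of the logarithm.

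Section II states the problem. Section III gives the constructions and Section IV their guarantees. Section V contains applications, and Section VI concludes. The main proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $|K|$ is the length of an interval or the size of a finite set. A $\delta$-net of a set is a subset within distance $\delta$ of each of its points. An *absolute* constant depends on no parameter of the problem.

## II. Problem Formulation

### A. System Model and Constraints

Let $n\ge3$. The vehicle obeys
$$x_{k+1}=x_k+u_k,\qquad x_k\in\mathbb R^n,\quad \|u_k\|\le1. \tag{1}$$
Its state constraint has the moving-ball form used in [1, Section II-A]:
$$\mathcal X_k=\{x:\ \|x\|\le R,\ \ \|x-c_k^i\|\ge d\ \text{ for } i=1,\dots,p\}. \tag{2}$$
A *schedule* is a sequence $c_k=(c_k^1,\dots,c_k^p)$ with $\|c^i_{k+1}-c^i_k\|\le\sigma$ for all $i$ and $k$. Obstacles may overlap and may leave the ball of radius $R$.

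**Assumption 1 (Scales).** The radius satisfies $d\ge1$, the preview $L\ge1$ is an integer, and $\ell:=\max\{L,d\}\le R$.

This assumption is in force throughout. The condition $d\ge1$ says that the vehicle travels at most one obstacle radius per sample. We write
$$W=\frac{R\,\ell^{\,n-2}}{d^{\,n-1}},\qquad G=\ln\Big(2+\frac R\ell\Big)>1. \tag{3}$$

### B. Control Objective

**Definition 1 (Preview policy).** An $L$-step preview policy chooses $x_0$ as a function of $c_0,\dots,c_L$, and chooses $u_k$ as a function of $c_0,\dots,c_{k+L}$. It is *safe* if $x_k\in\mathcal X_k$ for all $k$ and every schedule.

Memory and computation are unrestricted. We seek the largest number $p^*$ of obstacles for which a safe policy exists.

### C. Preliminaries

Let $\xi,\xi'$ be independent and uniform on a ball of radius $\rho$ in $\mathbb R^{n'}$. For $\theta\in[0,1]$ and any point $y$,
$$\Pr\big(\|(1-\theta)\xi+\theta\xi'-y\|\le\delta\big)\le(2\delta/\rho)^{n'}. \tag{4}$$
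This follows by conditioning on the variable with the smaller coefficient.

**Lemma 1 (Online selection).** Let $\mathbb B$ be a ball centered at $0$. Let $\mathcal F_0,\mathcal F_1,\ldots\subseteq\mathbb B^2$ be Borel sets, each of uniform probability at most $1/9$, and put $\mathcal F_{-1}=\emptyset$. One can choose $\xi_a\in\mathbb B$, knowing only $\mathcal F_0,\dots,\mathcal F_a$, so that $(\xi_a,\xi_{a+1})\notin\mathcal F_a$ for all $a$. Moreover, one can take $\xi_a=0$ whenever $\mathcal F_{a-1}=\mathcal F_a=\emptyset$.

**Proof.** Maintain the condition $\Pr_{\xi'}((\xi_a,\xi')\in\mathcal F_a)\le1/3$. By Markov's inequality, it excludes at most one third of the candidates for $\xi_a$. For $a\ge1$, the requirement $(\xi_{a-1},\xi_a)\notin\mathcal F_{a-1}$ excludes at most another third. If both sets are empty, nothing is excluded. $\square$

## III. Obstacle and Policy Designs

We first design the obstacles. We then design a policy in two layers: a guide that keeps most obstacles away, and a correction that uses the preview to avoid the rest.

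### A. Design of the Obstacles

Let $0<\sigma\le1/2$. Put $\eta=\sigma/6$, $\tau=\lceil\ell\rceil$ and $\tau_j=2^j\tau$. Let $\nu$ be the least integer with $\eta\tau_{\nu+1}\ge6R$, and put $T=\tau_{\nu+1}$. Then $\nu\ge1$ and $T<72R/\sigma$. The *target times* are
$$\mathcal T=\{T,\ T+\tau,\ \dots,\ 2T-\tau\}.$$

Let $\mathcal N$ be an $\eta$-net of the ball of radius $2$ about the origin, with $|\mathcal N|\le(1+4/\eta)^n$. A *guess* is a sequence $(\hat e_1,\dots,\hat e_\nu)$ in $\mathcal N\cup\{0\}$ with at most $216/\sigma^2$ nonzero entries. Fix a point $o$ with $\|o\|=R+2\tau$.

**Algorithm 1 (Predicting shells).** For every $t\in\mathcal T$ and every guess, do the following.

1. Keep a virtual point $\bar q_k$ at $o$ for all $k\le t-\tau_\nu$.
2. For $j=\nu,\dots,1$, compute at time $t-\tau_j$ the prediction
$$y_j=2x_{t-\tau_j}-x_{t-2\tau_j}+\tau_j\hat e_j. \tag{5}$$
Until time $t-\tau_{j-1}$, move $\bar q$ straight toward $y_j$ at speed $\sigma$, stopping on arrival. After time $t-\tau_0$, keep it still.
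3. Translate a sphere of radius $\tau$ so that its center is $q_k=\bar q_{k-L}$. Place an obstacle at each point of a fixed $(d/5)$-net of this sphere.

Because of the delay in step 3, $c_0,\dots,c_L$ are fixed and $c_{k+L}$ depends only on $x_0,\dots,x_k$. The preview shown to the vehicle is therefore always correct.

### B. Design of the Guide

The guide moves in $\mathbb R^3\times\{0\}$. Projecting the obstacle centers onto this subspace increases neither their speeds nor their distances to the guide. We may therefore describe the guide in $\mathbb R^3$.

**Parameters.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Let $\beta$ bound $2|\psi'|$ and $2|\psi''|$. Fix an absolute integer $M\ge\max\{128,4(1+\beta)\}$ so large that
$$4M(2M+1)(24/M)^3+(M+1)(2M+1)(40/M)^3\le1/9. \tag{6}$$
Set
$$\varepsilon=20M\sigma,\qquad \kappa=\Big\lfloor\frac1{2400(1+\beta^2)M\varepsilon^2}\Big\rfloor. \tag{7}$$
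There are absolute constants $\sigma_0,\alpha>0$ such that $0<\sigma\le\sigma_0$ implies $\varepsilon\le1/(2M)$, $\kappa\ge1$ and $\kappa/3\ge\alpha/\sigma^2$. Assume $\sigma\le\sigma_0$.

Let $J$ be the largest integer with $M^J\le\varepsilon^2R/(8\ell)$. Define
$$r_j=\frac{2\ell}{\varepsilon}M^{J-j},\qquad w_j=4\varepsilon r_{j+1},\qquad H=J^{1/3},$$
$$\lambda=\frac{\kappa\ln(H/4)}J,\qquad B_j=p\,M^{-j}e^{-\lambda j}.$$
Once $R/\ell$ exceeds a threshold depending only on $\sigma$, we have
$$H\ge4M,\qquad 6\lambda H^2\le1. \tag{8}$$
Below that threshold, take the guide to be $g_k\equiv0$. The rest of the design assumes (8).

**Curves.** We build unit-speed curves $\Gamma_0,\dots,\Gamma_J$ on $[0,\infty)$. The curve $\Gamma_0$ runs repeatedly around a circle of radius $r_0/\varepsilon\le R/4$ centered at the origin. The *cells* of level $j$ and their enlargements are, for $a=0,1,\dots$,
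$$I_{j,a}=[ar_j,(a+1)r_j),\qquad I_{j,a}^+=[(a-\tfrac14)r_j,(a+\tfrac54)r_j]\cap[0,\infty).$$
Given displacements $\xi_{j,a}$ of norm at most $\varepsilon r_j$, define on $I_{j,a}^+$
$$h_j(s)=\big(1-\psi(s/r_j-a)\big)\xi_{j,a}+\psi(s/r_j-a)\,\xi_{j,a+1}.$$
These definitions agree on overlaps. Put
$$\tilde\Gamma_j=\Gamma_j+h_j,\qquad \phi_j(s)=\int_0^s\|\tilde\Gamma_j'\|,\qquad \Gamma_{j+1}\circ\phi_j=\tilde\Gamma_j.$$
A *chain* is a sequence $(s_0,\dots,s_J)$ with $s_{j+1}=\phi_j(s_j)$.

**Tokens.** Each level-0 cell receives $p$ new tokens, one for each obstacle. At each level a token is either deleted or passed to one cell of the next level. Let $m(I)$ be the number of tokens that a cell $I$ receives.

When a cell $I$ of level $j<J$ is *opened*, each of its tokens records the current center $z$ of its obstacle. Let $b(I)$ count those with $\operatorname{dist}(z,\Gamma_j(I^+))>w_j$. The cell is

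- *crowded* if $m(I)>B_j/(4M)$;
- *loaded* if $m(I)>B_j/H$;
- *focused* if it is loaded and $b(I)\le B_j/H^2$;
- *marked* if it is crowded or focused.

A token *survives* if $\|z-\tilde\Gamma_j(s)\|\le w_j$ for some $s\in I^+$. The least such $s$ is its *exit parameter*, and the token is passed to the level-$(j+1)$ cell containing $\phi_j(s)$.

For a marked cell $I=I_{j,a}$, let $\mathcal F_{j,a}$ be the set of pairs $(\xi_{j,a},\xi_{j,a+1})$ for which at least one of the following holds:

- **(F1)** More than $m(I)/(4M)$ tokens survive.
- **(F2)** $\operatorname{dist}\big(\tilde\Gamma_j(I^+),\Gamma_j(I^+)\big)\le2w_j$.

For an unmarked cell, put $\mathcal F_{j,a}=\emptyset$.

**Algorithm 2 (Multiscale guide).** At each time $k=0,1,\dots$:

1. Compute the chain $(s_j(k))_j$ with $s_J(k)=k/2$.
2. For $j=0,\dots,J-1$ in turn, process the unopened cells $I_{j,a}$ with $ar_j\le s_j(k)+3r_j$, in increasing order of $a$:
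   - Open $I_{j,a}$ and form $\mathcal F_{j,a}$.
   - Choose $\xi_{j,a}$ by Lemma 1.
   - If $a\ge1$, pass on the survivors of $I_{j,a-1}$ and delete its other tokens.
3. Output $g_k=\Gamma_J(k/2)$.

**Remark 1.** Detours at crowded cells produce the factor $R/\ell$ in the final bound, and detours at focused cells produce the logarithm. In a focused cell almost all tokens lie close to the old curve, so one detour reduces their number by a factor $H$. A loaded cell that is not focused sheds tokens even without a detour. A detour adds relative length $O(\varepsilon^2)$, so an average point of the curve can afford order $1/\sigma^2$ of them.

### C. Preview-Based Correction

If $L<2d$, the vehicle follows the guide: $x_k=g_k$. Otherwise put $E=\lfloor L/2\rfloor$ and use
$$x_k=g_k+(1-\theta)\zeta_a+\theta\zeta_{a+1},\qquad k=(a+\theta)E,\quad 0\le\theta\le1, \tag{9}$$
where $\zeta_a\in\mathbb R^n$ and $\|\zeta_a\|\le E/4$. The offsets $\zeta_a$ are chosen by Lemma 1. Here $\mathcal F_a$ is the set of pairs for which (9) collides with an obstacle at an integer time in $[aE,(a+1)E]$.

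## IV. Theoretical Results

### A. Impossibility of Safety

**Theorem 1 (Forced violation).** Let $0<\sigma\le1/2$. There is $A_1=A_1(n,\sigma)$ such that Algorithm 1 needs at most
$$A_1\,W\,G^{216/\sigma^2}$$
obstacles. Initially the whole ball of radius $R$ is safe. Nevertheless, every trajectory with $\|x_{k+1}-x_k\|\le1$ violates (2) at some time $k\le144R/\sigma$.

**Proof.** See Appendix A. $\square$

**Remark 2.** Only the displacement bound is used. The theorem therefore covers any nonlinear plant whose position moves by at most one per step. It covers barrier-force policies, predictive controllers and randomized policies, provided that their knowledge of future obstacle positions is limited to the preview. Against a deterministic policy, Algorithm 1 produces one fixed schedule on which that policy fails.

### B. Safety Guarantees

**Proposition 1 (Guide).** Let $0<\sigma\le\sigma_0$. The guide is well defined, with $\|g_k\|\le R/2$ and $\|g_{k+1}-g_k\|\le1/2$. Its values up to time $k+2\ell$ are determined by $c_0,\dots,c_k$. For every schedule and every $k$,
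$$\big|\{i:\|c_k^i-g_k\|\le2\ell\}\big|\le Q:=C_\sigma\,p\,\frac\ell R\,G^{-\alpha/\sigma^2}, \tag{10}$$
where $C_\sigma$ depends only on $\sigma$.

**Proof.** See Appendix B. $\square$

**Theorem 2 (Safe policy).** Let $0<\sigma\le\sigma_0$. There is $A_2=A_2(n,\sigma)>0$ such that Section III-C defines a safe $L$-step preview policy for (1) whenever $p\le A_2WG^{\alpha/\sigma^2}$.

**Proof.** See Appendix C. $\square$

For $n\ge3$ and $0<\sigma\le\sigma_0$, the two theorems give
$$\big\lfloor A_2\,W\,G^{\alpha/\sigma^2}\big\rfloor\ \le\ p^*\ <\ A_1\,W\,G^{216/\sigma^2}. \tag{11}$$
Neither logarithmic exponent depends on the dimension.

## V. Applications and Discussion

### A. Application to Horizon and Clearance Selection

**Corollary 1 (Shortest sufficient preview).** Fix $n\ge3$, $0<\sigma\le\sigma_0$ and $1<\gamma<n-1$. Let $d=1$ and $p=\lfloor R^\gamma\rfloor$. For large $R$, the least preview $L^*$ that admits a safe policy satisfies
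$$R^{\gamma-1}(\ln R)^{-217/\sigma^2}\le(L^*)^{n-2}\le R^{\gamma-1}(\ln R)^{-\alpha/(2\sigma^2)}.$$

**Proof.** When $L^{n-2}\le R^{\gamma-1}$, the quantity $G$ lies between constant multiples of $\ln R$. Apply (11). The slack in the exponents absorbs the constants and rounding. $\square$

In this regime every schedule admits a trajectory that is safe forever, because preview $L^*$ finds one. Failures at shorter previews are therefore caused entirely by missing information. In three dimensions the required preview is $p/R$, up to logarithmic factors.

**Corollary 2 (Best clearance).** Fix $n\ge3$ and $0<\sigma\le\sigma_0$. Let $L=1$, let $p$ be large, and let $R\ge p$. A safe policy exists for $d=(R/p)(\ln p)^{\alpha/(2\sigma^2)}$. None exists for $d=(R/p)(\ln p)^{217/\sigma^2}$.

**Proof.** In both cases $1\le d\le R$, $W=R/d$ and $G/\ln p\to1$. Apply (11). $\square$

### B. Application to a Fast Robber on a Grid

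Consider the grid $\{1,\dots,N\}^n$ with nearest-neighbor edges. The cops choose their vertices, and then the robber chooses his. In each round every cop may cross one edge. The robber may then walk along at most $V$ edges, avoiding occupied vertices. Let $f_{n,V}(N)$ be the least number of cops that can force capture.

**Corollary 3 (Cop number).** Fix $n\ge3$ and an integer $V\ge1$. For large $N$,
$$f_{n,V}(N)\le N(\ln N)^{217n^2V^2}.$$
If $V\ge\max\{6,4/\sigma_0\}$, then also $f_{n,V}(N)\ge N(\ln N)^{\alpha V^2/17}$ for large $N$.

**Proof.** See Appendix D. $\square$

### C. Discussion

The results do not contradict the conditional theorems of [1]. They bound what a guarantee based on preview alone can achieve.

The bounds are asymptotic: the proofs give a very large $A_1$ and very small $\sigma_0$, $\alpha$ and $A_2$. The policy of Theorem 2 chooses its initial state and does not minimize a regulation cost. It also needs a third dimension, so it does not cover the planar experiments of [1]. In three dimensions a random detour retains a fraction $O(M^{-2})$ of the tokens, whereas the budget shrinks only by a factor of order $M$ per level.

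## VI. Conclusions

In dimension at least three, a velocity-controlled vehicle with $L$-step preview can withstand $RL^{n-2}$ sufficiently slow unit obstacles, times a power of $\ln(2+R/L)$ whose exponent has order $1/\sigma^2$. No policy with the same speed and information can improve the polynomial factor or the order of that exponent. The exact constant in the exponent remains open, as does a matching safe policy for $\sigma_0<\sigma<1$.

## Appendix: Proofs of the Main Results

### A. Proof of Theorem 1

**1) Number of obstacles.** There are $T/\tau\le72R/(\sigma\ell)$ target times. There are at most $(1+\nu|\mathcal N|)^{216/\sigma^2}$ guesses, and $\nu\le\log_2(72R/(\sigma\ell))=O_\sigma(G)$. Since $d\le\tau\le2\ell$, each sphere has a $(d/5)$-net of size $O_n((\ell/d)^{n-1})$. Multiplying these counts gives the stated bound. Initially all obstacle centers have norm at least $R+\tau\ge R+d$, so the whole ball is safe.

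**2) A predictable target time.** Suppose that $\|x_k\|\le R$ for all $k\le2T$, since otherwise we are done. Put
$$v_j(t)=\frac{x_t-x_{t-\tau_j}}{\tau_j},\qquad e_j(t)=v_j(t)-v_j(t-\tau_j).$$
Then $\|v_j(t)\|\le1$ and $2v_{j+1}(t)=v_j(t)+v_j(t-\tau_j)$. For $t\in\mathcal T$ and $1\le j\le\nu$, the parallelogram law gives
$$\|e_j(t)\|^2=2\|v_j(t)\|^2+2\|v_j(t-\tau_j)\|^2-4\|v_{j+1}(t)\|^2.$$
Let $\mu_j$ be the average of $\|v_j(t)\|^2$ over $\mathcal T$. Shifting $\mathcal T$ by $\tau_j$ replaces a fraction $\tau_j/T$ of its elements, so it changes this average by at most $\tau_j/T$. Hence the average of $\sum_{j=1}^\nu\|e_j(t)\|^2$ is at most
$$\sum_{j=1}^\nu\big(4\mu_j-4\mu_{j+1}+2\tau_j/T\big)\le6.$$
Fix $t\in\mathcal T$ at which the sum is at most $6$. At most $6/\eta^2=216/\sigma^2$ indices have $\|e_j(t)\|>\eta$. Since $\|e_j(t)\|\le2$, some guess satisfies $\|\hat e_j-e_j(t)\|\le\eta$ for all $j$.

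**3) The corresponding shell follows its predictions.** By (5),
$$\|y_j-x_t\|=\tau_j\|\hat e_j-e_j(t)\|\le\eta\tau_j.$$
The bound $\|y_j-x_t\|\le\eta\tau_j$ also holds for $y_{\nu+1}:=o$, because $\|o-x_t\|\le2R+2\tau\le6R$. Thus
$$\|y_{j+1}-y_j\|\le3\eta\tau_j=\sigma(\tau_j-\tau_{j-1}).$$
By downward induction on $j$, the virtual point reaches $y_j$ by time $t-\tau_{j-1}$. Since $L\le\tau$, we obtain $q_t=y_1$, and so $\|x_t-q_t\|\le2\eta\tau<\tau$.

**4) Collision.** The distance $\|x_k-q_k\|$ is at least $2\tau$ at time $0$ and less than $\tau$ at time $t$. It changes by at most $3/2$ per step, so at some time $k\le t$ it is within $3/4$ of $\tau$. At that time an obstacle center lies within $3/4+d/5<d$ of $x_k$. Finally, $t<2T<144R/\sigma$. $\square$

### B. Proof of Proposition 1

If $R/\ell$ is below the threshold for (8), a large enough $C_\sigma$ gives $Q\ge p$, and the claims are trivial. Assume (8).

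Lemmas 2–6 make no use of the obstacle speed bound. They show that the guide crosses each cell quickly. The speed bound enters only at the end, to show that the recorded positions are accurate enough.

**Lemma 2 (Geometry).** For any displacements with $\|\xi_{j,a}\|\le\varepsilon r_j$:

(a) $\|\Gamma_j''\|\le\varepsilon/r_j$ and $1/2\le\phi_j'\le2$.

(b) If $|s-s'|\le2r_j$, the chords of $\Gamma_j$ and of $\tilde\Gamma_j$ between $s$ and $s'$ have lengths between $|s-s'|/2$ and $2|s-s'|$.

(c) Along any chain, $\|\Gamma_J(s_J)-\Gamma_j(s_j)\|\le2\varepsilon r_j$.

**Proof.** We have $\|h_j\|\le\varepsilon r_j$, $\|h_j'\|\le\beta\varepsilon\le1/8$ and $\|h_j''\|\le\beta\varepsilon/r_j$. This gives the bound on $\phi_j'$. The curvature bound holds for the circle, and inductively
$$\|\Gamma_{j+1}''\circ\phi_j\|\le\frac{\|\tilde\Gamma_j''\|}{\|\tilde\Gamma_j'\|^2}\le\frac{4(1+\beta)\varepsilon}{r_j}\le\frac{\varepsilon}{r_{j+1}}.$$
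On an interval of length $2r_j$, both $\Gamma_j'$ and $\tilde\Gamma_j'$ stay within $2\varepsilon+1/8<1/2$ of a fixed unit vector. This proves (b). Summing $\|h_l\|\le\varepsilon r_l$ over $l\ge j$ proves (c). $\square$

**Lemma 3 (Well-posedness).** Each $\mathcal F_{j,a}$ has probability at most $1/9$. Algorithm 2 uses only data that are already available, and at time $k$ it determines $\Gamma_J$ on $[0,k/2+r_{J-1}/2]$.

**Proof.** Fix a marked cell $I$ and omit the index $j$. Choose its two displacements $\xi,\xi'$ independently and uniformly. Recall that $w=4\varepsilon r/M$.

For (F1), fix a token with record $z$. It can survive only at parameters $s\in I^+$ with $\|\Gamma(s)-z\|\le2\varepsilon r$. By Lemma 2(b), this set has diameter at most $8\varepsilon r=2Mw$. It is therefore within distance $w$ of at most $2M+1$ fixed parameters in $I^+$. Survival implies $\|\tilde\Gamma(s)-z\|\le3w$ at one of them. By (4), the token survives with probability at most $(2M+1)(24/M)^3$. Markov's inequality bounds the probability of (F1) by the first term of (6).

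For (F2), suppose $\|\tilde\Gamma(s)-\Gamma(s')\|\le2w$ with $s,s'\in I^+$. Then $\|\Gamma(s)-\Gamma(s')\|\le2\varepsilon r$, so $|s-s'|\le4\varepsilon r=Mw$. Let $e$ be the tangent of $\Gamma$ at the left endpoint of $I$. Since $\|\Gamma'-e\|\le2\varepsilon$ on $I^+$,
$$\|\Gamma(s')-\Gamma(s)-(s'-s)e\|\le8\varepsilon^2r\le w.$$
Thus $\|(1-\theta)\xi+\theta\xi'-\chi e\|\le3w$ for some $\theta\in[0,1]$ and $|\chi|\le Mw$. Round $\theta$ to a multiple of $1/M$ and $\chi$ to a multiple of $w$. The error becomes at most $5w$. A union bound and (4) bound the probability of (F2) by the second term of (6).

For availability, use induction on $k$, and on $j$ within each time step. At time $0$ the chain is zero, and the level-0 curve and tokens are always known. After level $j$ is processed, the last opened index satisfies $ar_j>s_j(k)+2r_j$. So $h_j$ is known on $[0,s_j(k)+r_j]$, and every survivor with exit parameter in this interval has been passed on.

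By Lemma 2(a), the curve and the token arrivals at level $j+1$ are then final on
$$[0,\ s_{j+1}(k)+r_j/2].$$
This interval contains the enlargement of every level-$(j+1)$ cell now due to be opened, because $r_j/2\ge5r_{j+1}$. Taking $j=J-1$ gives the assertion about $\Gamma_J$.

Finally, $s_J(k+1)-s_J(k)=1/2\le r_J$. An increment of at most $r_{j+1}$ at level $j+1$ stays in the known range of $\phi_j$, and pulls back to an increment of at most $2r_{j+1}\le r_j$. Hence the next chain is computable. $\square$

Every cell of level below $J$ is eventually opened, since $s_j(k)\ge2^{j-J}k/2$.

**Lemma 4 (Tokens).**

(a) A marked cell has at most $\min\{m(I)/(4M),\,b(I)\}$ survivors.

(b) Every level-$j$ cell has $m(I)\le B_j$.

(c) Let $(s_j)$ be a chain. If a token visits a level-$l'$ cell within distance $r_{l'}$ of $s_{l'}$, then for each $l<l'$ its level-$l$ cell is within distance $r_l/3$ of $s_l$.

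**Proof.** (a) The chosen displacements avoid (F1) and (F2). Avoiding (F2) means that a record within $w_j$ of the old arc is farther than $w_j$ from the new arc.

(b) The claim holds at level $0$. If it holds at level $j$, every level-$j$ cell has at most $B_j/(4M)$ survivors: by (a) if it is marked, and because it is not crowded otherwise. The preimage of a level-$(j+1)$ cell has length at most $2r_{j+1}<r_j/2$, so it meets at most two enlarged cells. That cell therefore receives at most $B_j/(2M)$ tokens. This is at most $B_{j+1}$, since (8) gives $e^\lambda\le2$.

(c) Suppose that the token's level-$(l+1)$ cell is within $r_{l+1}$ of $s_{l+1}$. Its exit parameter $s$ at level $l$ satisfies $|\phi_l(s)-s_{l+1}|\le2r_{l+1}$, so $|s-s_l|\le4r_{l+1}$. Its level-$l$ cell is thus within $r_l/4+4r_{l+1}\le r_l/3$ of $s_l$. Iterate. $\square$

Now fix a level $j<J$ and a closed interval $K_j\subset[0,\infty)$ of length $r_j$. Put
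$$K_{l+1}=\phi_l(K_l),\qquad \Lambda=\max_{j\le l\le J}|K_l|\ \ge r_j.$$
Let $\mathcal C_l$ consist of the level-$l$ cells within distance $r_l$ of $K_l$. These cells are consecutive, at most four of them are not contained in $K_l$, and
$$r_l|\mathcal C_l|\le|K_l|+4r_l\le5\Lambda. \tag{12}$$
Let $D_l$ be the number of marked cells in $\mathcal C_l$.

**Lemma 5 (Total length of marked cells).** $\displaystyle\sum_{l=j}^{J-1}r_lD_l\le200M\kappa\Lambda$.

**Proof.** Put $\omega_l=r_l/B_l$, so that $\omega_{l+1}=e^\lambda\omega_l$. Every marked cell is loaded, because $H\ge4M$. By Lemma 4(a), it deletes at least half of its tokens.

*Crowded cells.* Let $S_l$ be the number of tokens received by $\mathcal C_l$, and let $Y_l$ be the number deleted there. By Lemma 4(c), every token of $\mathcal C_{l+1}$ comes from $\mathcal C_l$. Hence $Y_l\le S_l-S_{l+1}$.

We claim that every loaded cell $I$, or one of its neighbors, deletes at least $B_l/H^2$ tokens. If one of these cells is marked, it deletes at least $B_l/(2H)\ge B_l/H^2$. If none is marked, then $h_l=0$ on $I^+$ by Lemma 1. In that case $I$ deletes $b(I)$ tokens, and $b(I)>B_l/H^2$ because $I$ is not focused.

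Allowing for the first and last cells, $\mathcal C_l$ therefore has at most $2+3H^2Y_l/B_l$ loaded cells. Each holds at most $B_l$ tokens, and every other cell holds at most $B_l/H$. With (12), this gives
$$\omega_lS_l\le\frac{5\Lambda}H+2r_l+3H^2\omega_lY_l. \tag{13}$$

Let $Z=\sum_{l=j}^{J-1}\omega_lY_l$. We have $\omega_l-\omega_{l-1}\le\lambda\omega_l$, and $\omega_jS_j\le5\Lambda$ by Lemma 4(b) and (12). Summation by parts and (13) give
$$Z\le\omega_jS_j+\lambda\sum_{l=j+1}^{J-1}\omega_lS_l\le5\Lambda+\frac{5\lambda J}{H}\Lambda+\Lambda+3\lambda H^2Z.$$
Here $\lambda J/H\le\kappa$ and $3\lambda H^2\le1/2$. Thus $Z\le22\kappa\Lambda$. A crowded cell deletes at least $B_l/(8M)$ tokens, so it contributes at least $r_l/(8M)$ to $Z$. The crowded cells therefore have total length at most $176M\kappa\Lambda$.

*Focused cells.* Group the levels $j\le l<J$ by the value of $\lfloor\kappa l/J\rfloor$. There are at most $\kappa$ groups. Within a group, $\omega_l$ varies by a factor of at most $e^{\lambda J/\kappa}=H/4$.

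Fix a group. Consider the finite family of focused cells $I\subseteq K_l$ whose level $l$ is in the group, and let $F$ be their total length. The *core* of a cell is its middle quarter. Its *shadow* is the image of the core under $\phi_{J-1}\circ\dots\circ\phi_l$. Each shadow lies in $K_J$. Its length is at least the corresponding chord of $\Gamma_J$, which by Lemma 2(b),(c) is at least
$$r_l/8-4\varepsilon r_l\ge r_l/16.$$

Call a member of the family *secondary* if its shadow meets the shadow of a member with a smaller level index. The remaining members have pairwise disjoint shadows, so their total length is at most $16\Lambda$.

Suppose that $I'$ is secondary because of a member $I$ at level $l$. Then some chain passes through $I'$ and through the core of $I$. This core is at distance at least $3r_l/8>r_l/3$ from every other level-$l$ cell. By Lemma 4(c), every token of $I'$ is a survivor of $I$.

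A secondary member at level $l'$ deletes at least $B_{l'}/(2H)$ tokens. A member at level $l$ has at most $B_l/H^2$ survivors, by Lemma 4(a). No token is deleted twice. So the total length $F'$ of the secondary members satisfies
$$\frac{F'}{2H\max\omega_l}\le\frac{F}{H^2\min\omega_l},$$
with the maximum and minimum taken over the group. Hence $F'\le F/2$, and $F\le32\Lambda$.

Summing over the groups gives $32\kappa\Lambda$. The cells of $\mathcal C_l$ that are not contained in $K_l$ add at most $4\sum_{l\ge j}r_l\le8\Lambda$. The total is at most $(176M+40)\kappa\Lambda\le200M\kappa\Lambda$. $\square$

**Lemma 6 (Bounded stretching).** $\Lambda\le2r_j$.

**Proof.** Since $\|\Gamma_l'\|=1$,
$$\|\Gamma_l'+h_l'\|\le1+\langle\Gamma_l',h_l'\rangle+\tfrac12\|h_l'\|^2.$$
Integrate over $K_l$, and integrate the middle term by parts:
$$|K_{l+1}|\le|K_l|+2\varepsilon r_l+\int_{K_l}\Big(\|\Gamma_l''\|\,\|h_l\|+\tfrac12\|h_l'\|^2\Big).$$
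The integrand is at most $(1+\beta^2)\varepsilon^2$. It vanishes outside the marked cells and their neighbors, which cover at most $3r_lD_l$ of $K_l$. Summing over levels, Lemma 5 and (7) give
$$\Lambda\le(1+4\varepsilon)r_j+600(1+\beta^2)M\varepsilon^2\kappa\Lambda\le\tfrac32r_j+\tfrac14\Lambda.\qquad\square$$

**Completion of the proof.** The guide has speed at most $1/2$ by definition. Lemma 2(c) gives $\|g_k\|\le r_0/\varepsilon+2\varepsilon r_0\le R/2$. Lemma 3 gives the claim about advance knowledge, since $r_{J-1}\ge2\ell$.

Suppose that $\|c_k^i-g_k\|\le2\ell=\varepsilon r_J$. We show by induction on $j$ that a token of obstacle $i$ visits a level-$j$ cell $I$ with $s_j(k)\in I^+$. This is clear for $j=0$.

Assume it for $I=I_{j,a}$ with $j<J$. This cell was opened at a time $k_0\le k$ with $s_j(k_0)\ge(a-3)r_j$. So $s_j(k)-s_j(k_0)\le5r_j$. Applying Lemma 6 to five intervals gives $(k-k_0)/2\le10r_j$. The token's record $z$ therefore satisfies
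$$\|z-c_k^i\|\le20\sigma r_j=\varepsilon r_{j+1}.$$
Since $\tilde\Gamma_j(s_j(k))=\Gamma_{j+1}(s_{j+1}(k))$, Lemma 2(c) gives
$$\|z-\tilde\Gamma_j(s_j(k))\|\le\varepsilon r_{j+1}+\varepsilon r_J+2\varepsilon r_{j+1}\le w_j.$$
Thus the token survives. By Lemma 2(b), its exit parameter $s$ satisfies $|s-s_j(k)|\le4w_j$. Hence
$$|\phi_j(s)-s_{j+1}(k)|\le8w_j\le r_{j+1}/4,$$
which completes the induction.

The point $k/2$ lies in at most two enlarged cells of level $J$. By Lemma 4(b), the count in (10) is at most
$$2B_J=2p\,M^{-J}\,4^\kappa J^{-\kappa/3}.$$
The definition of $J$ gives $M^{-J}<8M\ell/(\varepsilon^2R)$ and $G=O_\sigma(J)$. Since $\kappa/3\ge\alpha/\sigma^2$ and $G>1$, inequality (10) follows. $\square$

### C. Proof of Theorem 2

Take $A_2=1/(18\cdot72^nC_\sigma)$. By (3) and (10),
$$Q\le\frac{(\ell/d)^{n-1}}{18\cdot72^n}. \tag{14}$$
If $L<2d$, then $\ell\le2d$ and $Q<1$. No obstacle center ever comes within $2\ell$ of the guide, so $x_k=g_k$ is safe.

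Let $L\ge2d$. Then $\ell=L$ and $L/3\le E\le L/2$. Every trajectory (9) has steps of length at most $1/2+1/2$, and satisfies $\|x_k\|\le R/2+E/4\le R$.

If obstacle $i$ collides with such a trajectory during $[aE,(a+1)E]$, then
$$\|c_{aE}^i-g_{aE}\|\le\sigma E+d+E/4+E/2\le2\ell.$$
By Proposition 1, at most $Q$ obstacles satisfy this inequality.

Sample the interval every $\lfloor d\rfloor$ steps, starting at $aE$. There are at most $2E/d+1\le2L/d$ samples. The relative speed is at most $2$, so a collision implies a distance of at most $3d$ at some sample. For independent uniform offsets, (4) bounds the probability of this by $(24d/E)^n\le(72d/L)^n$ for each obstacle and sample. By (14),
$$\Pr(\mathcal F_a)\le Q\cdot\frac{2L}d\Big(\frac{72d}L\Big)^n\le\frac19.$$
Lemma 1 therefore supplies offsets that avoid all collisions.

The set $\mathcal F_{a+1}$ depends only on the obstacles and the guide up to time $(a+2)E\le aE+L$. These are known at time $aE$, when $\zeta_{a+1}$ is first needed. Likewise, $\zeta_0$ is available at time $0$. The policy thus satisfies Definition 1. $\square$

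### D. Proof of Corollary 3

**1) Upper bound.** Let one step consist of $n$ rounds, and let one unit of length be $nV$ grid spacings. With the origin at the center of the grid, the robber moves by at most one unit per step and stays within $R=N$. Apply Theorem 1 with $L=d=1$ and $\sigma=1/(nV)$.

In grid coordinates, represent an obstacle center $c$ by cops at the points $\lfloor c\rfloor+v$, where $v\in\mathbb Z^n$ and $\|v\|_\infty\le nV+1$. Clamp each coordinate to $[1,N]$. Each coordinate of a cop's position changes by at most one per step. Its next position is known when the step begins, so it can be reached in $n$ rounds.

A violation of (2) puts the robber on one of these cops. Hence $O_{n,V}(N(\ln N)^{216n^2V^2})$ cops suffice.

**2) Lower bound.** The robber stays in a three-dimensional coordinate subgrid and avoids the projections of the cops onto it. Let one step be one round, and let one unit be $V/4$ grid spacings. Apply Theorem 2 in dimension three, with the origin at the center of the subgrid and
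$$L=1,\qquad d=8,\qquad \sigma=4/V,\qquad R=2(N-1)/V.$$
Let $c_0=c_1$ be the initial projected cop positions. For $k\ge2$, let $c_k$ be their positions after round $k-1$. The required preview is then always available.

After round $k$, the robber occupies a grid point nearest to $x_k$. Consecutive such points are at grid distance at most $\sqrt3V/4+3\le V$, and he follows a shortest path between them. During round $k+1$ he stays within $V+1$ spacings of $x_k$, while each projected cop stays within two spacings of $c_k^i$. Safety keeps $x_k$ and $c_k^i$ at least $2V>V+3$ spacings apart. So his path is unobstructed and he is never caught.

He therefore evades $\Omega_V(N(\ln N)^{\alpha V^2/16})$ cops. For large $N$, the slack in the stated exponents absorbs the constants in both bounds. $\square$
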